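# Nested iLOCO: Optimal Distribution-Free Inference for Weak Feature Interactions

Claude

*Autonomous unpublished manuscript*

## Abstract

The iLOCO method of Little, Zheng and Allen gives confidence intervals for feature interactions in a minipatch ensemble without splitting the data. Its guarantee is asymptotic. It requires minipatches with $n=o(\sqrt N)$ of the $N$ observations, and an interaction score whose standard deviation $\sigma$ is not too small. We remove these requirements. For any bounded base learner and Lipschitz loss, we construct an interval that is valid in finite samples and agrees asymptotically with theirs whenever their conditions hold. For squared error, and for absolute error in classification, its length adapts to a vanishing $\sigma$. Given enough minipatches, the length is $O(\sigma/\sqrt N+1/N)$ when $n\le N^{1-c}$, as if an independent test set were available. When the minipatch dimensions are proportional to those of the data, the leading term becomes $\sigma\sqrt{\log(1/\sigma)/N}$. We prove that no valid procedure can avoid this logarithm, and that such adaptation is impossible for general Lipschitz losses.

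## 1 Introduction

Flexible predictors owe much of their accuracy to interactions among features, and people who rely on these predictors want to know which interactions are real. Little, Zheng and Allen [1] proposed the interaction Leave-One-Covariate-Out (iLOCO) metric for this purpose. Their main theorem gives an asymptotically exact normal interval for the iLOCO value of a minipatch ensemble trained on all of the data.

An interaction score is a difference of differences of losses, so it is typically very small. The theorem of [1] needs its standard deviation to dominate $n/\sqrt N$. Suppose each minipatch contains $m$ of the $M$ features. For squared error, we show that this standard deviation is always $O((m/M)^2)$, so the theorem covers no pair of features once $M\ge mN^{1/4}$. It also does not cover the choices $n=0.2N$ and $n=0.5N$ used in the experiments of [1].

We therefore ask how short a valid interval can be when nothing is assumed about the variance. We answer this with a nested sampling scheme and matching lower bounds.

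### 1.1 Related Works

The closest work is [1] and the LOCO-MP method of Gan, Zheng and Allen [2], on which it builds. The latter handles vanishing variance by placing a deterministic floor under the width. Cheng and Zheng [3] extend LOCO-MP to adaptive feature sampling. These guarantees are asymptotic and rest on stability, as does the cross-validation limit theorem of Bayle et al. [4]. Bagging is stable for every bounded learner [5], but Bayle, Janson and Mackey [6] show that a comparison of stable algorithms can be unstable relative to its own variance. They restore coverage by combining an interval for each algorithm, so the width does not shrink with the variance of the difference.

Finite-sample bounds can be obtained by averaging hold-out bounds [7, 8], including over pairs of ensemble members [9, 10]. These bounds involve the loss or variance of individual members, which can greatly exceed the variance of the ensemble's score. We use the same averaging idea. Our extrapolation in ensemble size is the generalized jackknife [11], and Du et al. [12] extrapolate the squared risk of ensembles in this way. Our variance comparison starts from Hoeffding's formula for U-statistics [13], which [14] reads as a spectral filter. Holding out a fraction inversely proportional to a degree is an idea from polynomial decoupling [15]. Our lower bounds use the interpolation property behind secret sharing [16], in the spirit of impossibility results for risk estimation [17].

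### 1.2 Contributions

First, we give finite-sample intervals for interactions of any order whose length is governed by the variance of the ensemble's own score (Theorem 1). Second, we remove the third-moment, minipatch-size and minipatch-number assumptions from the coverage guarantee of [1], with no asymptotic loss where those assumptions hold (Theorem 2). Third, we prove lower bounds for all valid procedures, which identify the optimal length and its logarithmic factor (Theorem 3).

## 2 Nested iLOCO

### 2.1 Review: iLOCO via Minipatches

Let $\mathbf Z=(Z_1,\dots,Z_N)$ consist of i.i.d. pairs $Z_i=(X_i,Y_i)\sim P$, with $X_i\in\mathbb R^M$. We write $Pu$ and $\mathrm{Var}_P(u)$ for the mean and variance of a function $u$ at a fresh point $z=(x,y)$.

A minipatch consists of $n\le N-2$ rows in random order, $m$ features, and a seed for the base learner. Let $f_A^{-T}$ be the expected fitted model over uniform minipatches with rows in $A\subseteq[N]$ and features outside $T$. Put $q=m/M$, and fix a set $S$ of $s\ge1$ features with $m\le M-s$. For a loss $\ell$, define

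$$h_A(z)=\sum_{T\subseteq S}(-1)^{|T|+1}\ell\big(y,f_A^{-T}(x)\big),\qquad h=h_{[N]},\qquad \theta=Ph .$$

For $S=\{j,k\}$, $\theta$ is the target $\mathrm{iLOCO}^{\mathrm{MP}}_{j,k}$ of [1]. Let $h_0(z)=\mathbb E\,h(z)$, where the expectation is over the training data, and put

$$\sigma^2=\mathbb E\,\mathrm{Var}_P(h),\qquad \sigma_0^2=\mathrm{Var}_P(h_0)\le\sigma^2 .$$

An independent test set of size $N$ would estimate $\theta$ with mean squared error $\sigma^2/N$.

The iLOCO-MP method draws $B$ independent minipatches. It estimates $h_{[N]\setminus i}(Z_i)$ by $\hat h_i$, replacing each $f^{-T}_{[N]\setminus i}$ with the average of the fits that avoid $i$ and $T$. If no fit qualifies, we use an arbitrary one. The interval is $\bar h\pm z_{\alpha/2}\hat\sigma/\sqrt N$, where $\bar h$ and $\hat\sigma^2$ are the sample mean and variance of the $\hat h_i$.

We keep two assumptions from [1].

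**Assumption 1.** For each $x$, all base predictions at $x$ lie in a closed convex set $\mathcal K_x\subset\mathbb R^d$ of diameter at most $D$.

**Assumption 2.** For each $(x,y)$, the function $\ell(y,\cdot)$ is $L$-Lipschitz on $\mathcal K_x$.

Theorem 2 of [1] proves asymptotic coverage for $s=2$ under these assumptions, a third-moment bound on $h_0$, and

$$\frac nN,\frac mM\le\gamma<1,\qquad n=o\Big(\frac{\sigma_0\sqrt N}{LD}\Big),\qquad B\gg\Big(\frac{L^2D^2N}{\sigma_0^2}+1\Big)\log N. \tag{1}$$

### 2.2 iLOCO Estimation via Bundles

We first write $h$ as an average of scores that each use only part of the data.

**Definition 1.** The loss is $(r,L_r)$-smooth if the $(r-1)$th derivative of $\ell(y,\cdot)$ exists and is $L_r$-Lipschitz in operator norm on $\mathcal K_x$, for each $(x,y)$.

Every loss satisfying Assumption 2 is $(1,L)$-smooth. A polynomial of degree $J$ in the prediction is $(J+1,0)$-smooth. This includes both losses in Proposition 1 of [1]: squared error with bounded responses, and $|y-\hat y|=y+(1-2y)\hat y$ for $y\in\{0,1\}$ and $\hat y\in[0,1]$.

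Fix integers $t\ge1$ and $1\le\nu<N$, and set $J=\max(r-1,1)$ and $w=Jt$. A *bundle* has $w$ independent members. Each member has a uniform list of $n$ distinct rows and an i.i.d. sequence of uniform feature sets of size $m$, each with its own seed. Let $g_a^T$ be the fit on the rows of member $a$ and on its first feature set that avoids $T$. Let $U$ be the union of all the row lists. The bundle's score is

$$\phi(z)=\mathbb I(|U|\le\nu)\sum_{T\subseteq S}(-1)^{|T|+1}\sum_{j=1}^Jc_j\,\ell\Big(y,\frac1{jt}\sum_{a=1}^{jt}g_a^T(x)\Big),\qquad c_j=\frac{(-1)^{J-j}j^J}{j!\,(J-j)!}.$$

For squared error with $t=1$, a bundle has two members and $(c_1,c_2)=(-1,2)$.

To *place* a bundle in a set $A$ with $|A|\ge\nu$, sample $i_1,\dots,i_\nu$ from $A$ without replacement. If $|U|\le\nu$, replace the $k$th smallest row of $U$ by $i_k$ before fitting. Let $u_A(z)$ be the expected score of a bundle placed in $A$, given the data. This is a U-statistic of order $\nu$ in $(Z_i)_{i\in A}$, with the same kernel for every $A$.

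With $\Lambda=\sum_j|c_j|$, define the known constants

$$R_0=2^{s-1}\Lambda LD,\qquad \pi=\min\{1,(3swq)^s\},\qquad R=R_0\pi,$$

$$\beta=3\cdot2^s\Lambda L_rD^rt^{-r/2}+R\,\mathbb P(|U|>\nu).$$

**Proposition 1.** Under Assumptions 1 and 2, $|\phi|\le R_0$, and $\phi\equiv0$ outside an event of probability at most $\pi$ determined by the feature sets. Hence $|u_A|\le R$. Moreover, $|u_{[N]}-h|\le\beta$.

For a polynomial loss, this gives $\sigma\le2R=O(LDq^s)$, which is the bound used in the introduction.

## 3 Distribution-Free Inference for Weak Interactions

The algorithms are stated in Appendix A, and the proofs are in Appendices B–D.

### 3.1 iLOCO Inference via Nested Minipatches

Our method, iLOCO-Nest (Algorithm 1), estimates $\theta$ by averaging out-of-bag bundle scores. To measure uncertainty, it repeatedly holds out

$$K=\Big\lfloor\frac{N-\nu}{2\kappa}\Big\rfloor$$

observations, where $\kappa\ge1$ is an integer. It then computes the held-out variance of an ensemble placed in the remaining rows. We assume throughout that $K\ge2$.

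Deleting $K$ rows can increase the variance of the score. The next result limits that increase for every base learner.

**Proposition 2.** Let $v(a)=\mathbb E\,\mathrm{Var}_P(u_A)$ for $|A|=a$. Then
$$v(N-K)\le e\,\big\{v(N)+R^2(\nu/N)^\kappa\big\}.$$

**Theorem 1 (Coverage and length of iLOCO-Nest).** Suppose Assumptions 1 and 2 hold, and let $\lambda=\log(14/\alpha)$. For every $P$ and every $B\ge1$,
$$\mathbb P(\theta\in\mathbb C^{\rm Nest})\ge1-\alpha .$$
Furthermore, $\mathbb E|\mathbb C^{\rm Nest}|\le C\Psi$ for an absolute constant $C$, where

$$\Psi=\big\{\sigma+\beta+R(\nu/N)^{\kappa/2}\big\}\sqrt{\frac\lambda K}+\frac{R\lambda}K+\beta+R_0\sqrt{\frac{\pi\lambda}B}+\frac{R_0\lambda}B .$$

To state the resulting rates, define

$$\kappa_\tau=1+\frac{\log(1/\tau)}{\log(eN/n)},\qquad N^{-1/2}\le\tau\le\tfrac12 .$$

**Corollary 1.** The following bounds hold for large $N$. The constants, and the threshold on $N$, do not depend on $P$, $M$, $m$ or the base learner.

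(a) Let the loss be a polynomial of degree $J$, and let $n\le\gamma N$ with $\gamma<1$. For each $\tau$, the tuning in Appendix A gives

$$\mathbb E|\mathbb C^{\rm Nest}|\lesssim(\sigma+\tau q^s)\sqrt{\frac{\kappa_\tau\lambda}N}+\frac{q^s\kappa_\tau\lambda}N+\sqrt{\frac{q^s\lambda}B}+\frac\lambda B ,$$

with a constant depending only on $s,J,\gamma$ and $LD$.

(b) Let $n\le N^{1-c}$ with $c>0$, and let the loss be $(r,L_r)$-smooth with $r\ge4/c$. The tuning in Appendix A gives

$$\mathbb E|\mathbb C^{\rm Nest}|\lesssim\sigma\sqrt{\frac\lambda N}+\frac\lambda N+\sqrt{\frac\lambda B}+\frac\lambda B,$$

with a constant depending only on $s,r,c,LD$ and $L_rD^r$.

The default $\tau=N^{-1/2}$ needs no knowledge of $\sigma$. With this choice, $\kappa_\tau$ is bounded when $n\le N^{1-c}$ and is always $O(\log N)$. Part (b) covers logistic loss and log loss with probabilities bounded away from zero, although its bundles have order $N^{c/2}$ members.

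The same bundles serve every $S$. A Bonferroni correction over all interactions of order $s$ adds at most $s\log M$ to $\lambda$.

### 3.2 Combining iLOCO-Nest with iLOCO-MP

When the variance is large, the normal interval has the better constant. Algorithm 2 chooses between the two methods from the data. Let $\rho=\binom{M-s}m/\binom Mm$ and

$$\eta=2^sLD\left\{3\sqrt{\frac n{N-n-1}}+N\sqrt{\frac2{(N-n)\rho B}}\right\}.$$

If $n/N,m/M\le\gamma<1$, then $\rho\ge((1-\gamma)/s)^s$, and so $\eta\lesssim LD(\sqrt{n/N}+\sqrt{N/B})$ for fixed $s$.

**Theorem 2 (Coverage and length of the combined interval).** Under Assumptions 1 and 2 alone, the output $\mathbb C$ of Algorithm 2 has the following properties.

(a) $\mathbb P(\theta\in\mathbb C)\ge1-\alpha$ for every $P$ and $B$.

(b) $\mathbb E|\mathbb C|\le C_\alpha\min\{\Psi,(\sigma+\eta)/\sqrt N\}$, where $C_\alpha$ depends only on $\alpha$.

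(c) Suppose $\sigma_0/\eta\to\infty$, which is implied by (1). Then, with probability tending to one, $\mathbb C=\bar h\pm(1+o_p(1))z_{\alpha/2}\hat\sigma/\sqrt N$. Moreover, $\mathbb P(\theta\in\mathbb C)\to1-\alpha$.

### 3.3 Optimality

Call a possibly randomized interval *valid* if it covers $\theta$ with probability at least $1-\alpha$ for every $P$. It may know the learner and use unlimited computation. Assume $\alpha\le1/4$ and $s\le m\le M-s$. Let $q_s=\prod_{i=0}^{s-1}\frac{m-i}{M-i}$, so that $(q/s)^s\le q_s\le q^s$.

**Theorem 3 (Lower bounds).** There are absolute constants $c_0,N_0>0$ such that the following statements hold for $N\ge N_0$.

(a) Consider absolute or squared error, with $Y\in\{0,1\}$ and predictions in $[0,1]$. For each $\tau\in[N^{-1/2},1/2]$ there is a base learner such that every valid interval has

$$\mathbb E|\mathbb C|\ge c_0\,q_s\tau\sqrt{\kappa_\tau/N}$$

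at some $P$ with $\sigma\le3q_s\tau$. There are also a learner and a $P$ with $\sigma=0$ at which every valid interval has $\mathbb E|\mathbb C|\ge c_0q_s/N$.

(b) There are a $1$-Lipschitz loss on some $\mathbb R^d$, a learner with $D=\sqrt2$, and a $P$ with arbitrarily small $\sigma$, at which every valid interval has $\mathbb E|\mathbb C|\ge q_s\sqrt n/(8N)$.

Combining the upper and lower bounds gives the order of the optimal worst-case length over $\{\sigma\le3q_s\tau\}$. In the table, $s$ and $\alpha$ are fixed, $\tau\le1/2$, and $B$ is sufficiently large.

| Loss | Regime | Optimal length |
|---|---|---|
| Squared error, or absolute error in classification | $n\le N^{1-c}$, $\tau\ge0$ | $q^s(\tau/\sqrt N+1/N)$ |
| The same losses | $n\le\gamma N$, $\tau\ge\sqrt{\log N/N}$ | $q^s\tau\sqrt{\kappa_\tau/N}$ |
| General Lipschitz losses | $n\le\gamma N$, $m\asymp M$, $\tau\ge0$ | $\tau/\sqrt N+\sqrt n/N$ |

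The lower bound also shows that the original interval must be changed in the proportional regime.

**Corollary 2.** Fix $M$, $m$ and $s$, and take $n=\lfloor N/5\rfloor$ and $B\ge N$. For either loss in Theorem 3(a), there are sequences of learners and distributions along which the iLOCO-MP interval has coverage $O((\log N)^{-1/2})$.

## 4 Discussion

For polynomial losses, reusing the training data costs a factor of order $\sqrt{\kappa_\tau}$ in worst-case length, compared with an independent test set. This factor is bounded when $n\le N^{1-c}$, but it grows for weak interactions when $n$ is proportional to $N$.

Our intervals require known bounds $L$, $D$ and $L_r$, and they need additional fits. Their constants are conservative, and we have not evaluated them empirically. For $n\asymp N$ and $\tau<\sqrt{\log N/N}$, our upper and lower bounds differ by a factor of at most $\log N$. The loss in Theorem 3(b) is artificial, so the optimal length for absolute error in regression remains open.

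## A Inference Algorithms

All draws are independent, and all sample variances use the unbiased normalization.

**Algorithm 1: iLOCO-Nest.** Set $\lambda=\log(14/\alpha)$ and $Q=\lceil B/K\rceil$.

1. Repeat $B$ times: place a bundle in $[N]$, and average $\phi(Z_i)$ over $i\notin\{i_1,\dots,i_\nu\}$. Let $\tilde\theta$ be the mean of the results.
2. For $k=1,\dots,K$, draw a uniform $H\subset[N]$ of size $K$ and place $Q$ bundles in $H^c$. Average their scores and clip to $[-R,R]$, giving a function $\hat u$. Let $\hat V_k$ be the sample variance of $(\hat u(Z_i))_{i\in H}$.
3. With $\hat V=K^{-1}\sum_k\hat V_k$, output
$$\mathbb C^{\rm Nest}=\tilde\theta\pm\left\{\sqrt{\frac{2\hat V\lambda}K}+\frac{8R\lambda}{K-1}+4R_0\sqrt{\frac{\pi\lambda}B}+\frac{R_0\lambda}B+\beta\right\}.$$

This uses at most $2B+N$ bundles. The tuning for Corollary 1 is as follows.

- For part (a), take $t=1$, $\nu=\min\{Jn,\lfloor N-N(1-\gamma)^J/2\rfloor\}$ and $\kappa=\lceil2\log(1/\tau)/\log(N/\nu)\rceil$.
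- For part (b), take $t=\lceil N^{c/2}\rceil$, $\nu=wn$ and $\kappa=\lceil2/c\rceil$.

**Algorithm 2: Combined interval.** Compute $\bar h$ and $\hat\sigma$ by iLOCO-MP, and set $\omega=16/\alpha$.

1. If $\hat\sigma\ge\omega\eta$ and $R+\beta\ge\eta$, set $\hat\alpha=\alpha\hat\sigma/(\hat\sigma+5\omega\eta)$ and $\hat z=z_{\hat\alpha/2}$. Output
$$\bar h\pm\frac{\hat z\hat\sigma+(\hat z+1)\sqrt{2\eta\hat\sigma}}{\sqrt N}.$$
2. Otherwise, run Algorithm 1 with $\alpha/4$ in place of $\alpha$. Output its intersection with $\bar h\pm3\omega\eta/\sqrt{\alpha N}$.

## B Inference Theory for iLOCO-Nest

### Proof of Proposition 1

**Range.** Fix $j\in S$ and pair each $T\subseteq S\setminus\{j\}$ with $T\cup\{j\}$. Each of the $2^{s-1}$ pairs contributes at most $\Lambda LD$ in absolute value. Thus $|\phi|\le R_0$.

**Cancellation.** For member $a$, let $E_a$ be the set of features in $S$ that appear before its first feature set avoiding all of $S$. If some $j\in S$ lies in no $E_a$, then $g_a^T=g_a^{T\cup\{j\}}$ for all $a$ and $T\subseteq S$. The pairing then gives $\phi\equiv0$.

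To bound $\mathbb P(\bigcup_aE_a=S)$, we may assume $b:=3sq<1$, since otherwise $\pi=1$. Let $p_T=\mathbb P(T\subseteq E_a)$. For $T\ne\emptyset$, conditioning on the first feature set gives

$$p_T\le sq\,p_T+\sum_{\emptyset\ne T'\subseteq T}q^{|T'|}p_{T\setminus T'} .$$

Induction from $p_\emptyset=1$ yields

$$p_T\le\tfrac32\,b^{|T|}\Big\{\big(1+\tfrac1{3s}\big)^{|T|}-1\Big\}\le\tfrac32(e^{1/3}-1)\,b^{|T|}\le b^{|T|}.$$

There are $w^s$ assignments of the features in $S$ to members, and the members are independent. A union bound gives probability at most $(wb)^s$.

**Bias.** Placement in $[N]$ applies a uniform permutation to the row labels, so it preserves the law of the bundle. The event $|U|>\nu$ is independent of the feature sets. Removing the indicator from $\phi$ therefore changes its mean by at most $R\,\mathbb P(|U|>\nu)$.

Now fix the data, $z$ and $T$. The vectors $g_a^T(x)$ are i.i.d. with mean $f=f_{[N]}^{-T}(x)$, and they lie within distance $D$ of $f$. Let $\bar g_k$ be the average of $k$ of them. The Hilbert-space Hoeffding inequality [18, Theorem 3.5] states that

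$$\mathbb P(\|\bar g_k-f\|\ge u)\le2e^{-ku^2/(2D^2)}.$$

Expand $\ell(y,\bar g_k)$ around $f$ to degree $r-1$. The expected absolute remainder is at most

$$\frac{L_r}{r!}\,\mathbb E\|\bar g_k-f\|^r\le\frac{2\,\Gamma(r/2+1)\,2^{r/2}}{r!}\,L_rD^rk^{-r/2}\le3L_rD^rk^{-r/2}.$$

The linear term has mean zero. Expand a term of degree $i\ge2$ over $i$-tuples of members. A tuple in which some member appears exactly once has mean zero. The mean of the term is therefore $k^{-i}$ times a polynomial in $k$ of degree at most $i/2$ with no constant term. Hence it is a combination of the powers $k^{-l}$ with $1\le l\le J-1$.

The sum $\sum_jc_jj^{-l}$ is the $J$th forward difference of $u\mapsto u^{J-l}$ at zero, divided by $J!$. It equals $1$ for $l=0$ and $0$ for $1\le l\le J-1$. Taking $k=jt$ and summing against $c_j$ thus leaves $\ell(y,f)$ plus an error of at most $3\Lambda L_rD^rt^{-r/2}$. Summing over $T$ completes the proof. ∎

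### Proof of Proposition 2

Hoeffding's decomposition [13] gives the following formula. A square-integrable U-statistic of order $\nu$ on $a$ observations has second moment

$$\sum_{k=0}^\nu b_k(a)\zeta_k,\qquad b_k(a)=\prod_{i=0}^{k-1}\frac{\nu-i}{a-i},$$

where the $\zeta_k\ge0$ do not depend on $a$. Apply this to $u_A(z)-Pu_A$ and integrate over $z$. Then $v(a)$ has the same form, with $\sum_k\zeta_k=v(\nu)\le R^2$.

For $i<\nu$,

$$\frac{N-i}{N-K-i}\le1+\frac{2K}{N-\nu}\le1+\frac1\kappa .$$

Thus $b_k(N-K)\le e\,b_k(N)$ for $k\le\kappa$. For $\kappa<k\le\nu$, we have $b_k(N-K)\le b_\kappa(N-K)\le e(\nu/N)^\kappa$. Summing over the two ranges proves the claim. ∎

### Proof of Theorem 1

For $|H|=K$, let $m_H$ and $V_H$ be the sample mean and variance of $(u_{H^c}(Z_i))_{i\in H}$. Write $\mathbb E_H$ for the average over all such $H$, and set $\theta^*=\mathbb E_Hm_H$ and $\bar V=\mathbb E_HV_H$. Since the U-statistics share a kernel, $\mathbb E_Hu_{H^c}=u_{[N]}$.

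**Sampling error.** Given $(Z_i)_{i\notin H}$, the held-out values are i.i.d. in $[-R,R]$. The empirical Bernstein inequality [19, Theorem 4], applied to both tails, states that

$$|m_H-Pu_{H^c}|\le\sqrt{\frac{2V_Ha}K}+\frac{14Ra}{3(K-1)}$$

with probability at least $1-4e^{-a}$. Let $a_H$ be the smallest $a\ge0$ for which this inequality holds, and put $\bar a=\mathbb E_Ha_H$. By Markov's and Jensen's inequalities,

$$\mathbb P(\bar a>\lambda)\le\mathbb E(\bar a-\lambda+1)_+\le\mathbb E_H\mathbb E(a_H-\lambda+1)_+\le4e^{1-\lambda}.$$

On the event $\bar a\le\lambda$, averaging over $H$ and using Cauchy–Schwarz gives

$$|\theta^*-Pu_{[N]}|\le\sqrt{\frac{2\bar V\lambda}K}+\frac{14R\lambda}{3(K-1)}. \tag{2}$$

**Monte Carlo error of $\tilde\theta$.** Condition on $\mathbf Z$. Each term in Step 1 has mean $\theta^*$, because both quantities average the kernel over a uniform tuple of $\nu$ training indices and one distinct test index. Each term is bounded by $R_0$ and has second moment at most $R_0^2\pi$. By Bernstein's inequality, with probability at least $1-2e^{-\lambda}$,

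$$|\tilde\theta-\theta^*|\le R_0\sqrt{2\pi\lambda/B}+R_0\lambda/B. \tag{3}$$

**Monte Carlo error of $\hat V$.** Let $\mu=\mathbb E[\hat V_1\mid\mathbf Z]$. Since $|u_{H^c}|\le R$, clipping cannot increase the error of $\hat u$. At every point, its mean squared error given $\mathbf Z$ and $H$ is therefore at most $R_0^2\pi/Q$. The sample standard deviation is a seminorm, so Minkowski's inequality gives

$$\big|\sqrt\mu-\sqrt{\bar V}\big|\le R_0\sqrt{2\pi/Q}. \tag{4}$$

Given $\mathbf Z$, the $\hat V_k$ are i.i.d. in $[0,2R^2]$, with second moment at most $2R^2\mu$. Chernoff's bound, using $e^{-u}\le1-u+u^2/2$ for $u\ge0$, shows that $\mu\le\hat V+2R\sqrt{\mu\lambda/K}$ with probability at least $1-e^{-\lambda}$. On this event,

$$\sqrt\mu\le\sqrt{\hat V}+2R\sqrt{\lambda/K}. \tag{5}$$

**Coverage.** The total failure probability is at most $(4e+3)e^{-\lambda}\le\alpha$. By (4), (5) and $KQ\ge B$,

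$$\sqrt{\frac{2\bar V\lambda}K}\le\sqrt{\frac{2\hat V\lambda}K}+\frac{2\sqrt2R\lambda}K+2R_0\sqrt{\frac{\pi\lambda}B}.$$

Combine this with (2), (3) and $|Pu_{[N]}-\theta|\le\beta$. The total is at most the half-width in Algorithm 1.

**Length.** We have $\mathbb E\bar V=v(N-K)$. By Jensen's inequality and (4),

$$\mathbb E\sqrt{\hat V}\le\sqrt{v(N-K)}+R_0\sqrt{2\pi/Q}.$$

Proposition 1 gives $\sqrt{v(N)}\le\sigma+\beta$. Proposition 2 then gives $\sqrt{v(N-K)}\le\sqrt e\,\{\sigma+\beta+R(\nu/N)^{\kappa/2}\}$, and the length bound follows. ∎

### Proof of Corollary 1

**Part (a).** Here $L_r=0$ and $R\lesssim\pi\lesssim q^s$. If $\nu=Jn$, then $|U|\le\nu$ always. Otherwise, $N-|U|$ is a sum of negatively correlated indicators with mean $\mu_U=N(1-n/N)^J$. Its variance is at most $\mu_U$, and $|U|>\nu$ implies $N-|U|<\mu_U/2$. Chebyshev's inequality gives $\mathbb P(|U|>\nu)\le4/\mu_U$. In both cases, $\beta\lesssim q^s/N$.

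Next, $N-\nu\gtrsim N$ and

$$\log(N/\nu)\ge\max\{\log(N/n)-\log J,\ (1-\gamma)^J/2\}\gtrsim\log(eN/n).$$

Hence $\kappa\lesssim\kappa_\tau\lesssim\log N$, and $K\gtrsim N/\kappa_\tau$ for large $N$. Finally, $(\nu/N)^{\kappa/2}\le\tau$. Substitute these bounds into $\Psi$.

**Part (b).** Here $|U|\le\nu\le2JN^{1-c/2}$. Thus $\beta\lesssim t^{-r/2}\le1/N$, $(\nu/N)^{\kappa/2}\lesssim N^{-1/2}$ and $K\gtrsim N$. Substitute these bounds and $\pi\le1$ into $\Psi$. ∎

## C Inference Theory for the Combined Interval

The next lemma uses the error decomposition of [1, 2, 4], the stability bound of [5], and a leave-two-out covariance argument going back to [20].

**Lemma 1.** Write $\hat h_i-\theta=\xi_i+\varepsilon_i$, where $\xi_i=h_0(Z_i)-Ph_0$, and let $\bar\xi,\bar\varepsilon$ denote averages over $i$. With $\|\cdot\|_2$ the $L^2$ norm,

$$|\xi_i|\le\frac{\eta\sqrt N}3,\qquad\|\sqrt N\bar\varepsilon\|_2\le\eta,\qquad\|\hat\sigma-\sigma_0\|_2\le\frac{4\eta}3,\qquad\mathbb E\hat\sigma\le2\Big(\sigma+\frac\eta{\sqrt N}\Big).$$

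*Proof.* Put

$$\delta=LD\sqrt{\frac n{N-n-1}},\qquad \delta'=LD\sqrt{\frac{2N}{(N-n)\rho B}},$$

so that $\eta=2^s(3\delta+\sqrt N\delta')$. The first claim follows from $|\xi_i|\le2^sLD$ and $\delta\ge LD/\sqrt N$.

Fix $T$ and omit it from the notation. Hoeffding's variance bound [13] and the stability theorem for subbagging [5, Theorem 6] state that, for each $x$ and $|A|=a>n$,

$$\mathbb E\|f_A(x)-\mathbb Ef_A(x)\|^2\le\frac{nD^2}a,\qquad\frac1a\sum_{l\in A}\|f_A(x)-f_{A\setminus l}(x)\|^2\le\frac{nD^2}{(a-1)(a-n)}. \tag{6}$$

Let $k_A(z)=\ell(y,f_A(x))-\mathbb E\,\ell(y,f_{[N]}(x))$, and abbreviate $[N]\setminus i$ to $-i$. Up to sign, the contribution of $T$ to $\varepsilon_i$ is $\psi_i+d_i+\mu_i$, where

$$\psi_i=k_{-i}(Z_i)-Pk_{-i},\qquad d_i=Pk_{-i}-Pk_{[N]},$$

and $\mu_i$ is the change in loss caused by using $B$ sampled minipatches.

**Bound for $\psi_i$.** Compare $f_{-i}$ with an independent copy of $f_{[N]}$, which has the same mean. Jensen's inequality and (6) give $\mathbb E\psi_i^2\le2\delta^2$.

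For $l\ne i$, define $\psi_i^l$ like $\psi_i$, but with row $l$ also removed. The variable $\psi_i^l$ does not depend on $Z_l$, while $\psi_l$ and $\psi_l^i$ have mean zero over $Z_l$. The same holds with $i$ and $l$ exchanged. By Cauchy–Schwarz, exchangeability and (6),

$$\mathbb E\psi_i\psi_l=\mathbb E(\psi_i-\psi_i^l)(\psi_l-\psi_l^i)\le\frac{\delta^2}{N-2}.$$

Hence $\|\sqrt N\bar\psi\|_2\le2\delta$.

**Bounds for $d_i$ and $\mu_i$.** By (6), $N^{-1}\sum_id_i^2\le\delta^2/N$. The number $B_i$ of minipatches avoiding $i$ and $T$ is binomial with success probability $(1-n/N)\rho$. Thus

$$\mathbb E\mu_i^2\le L^2D^2\,\mathbb E\frac2{B_i+1}\le\delta'^2 .$$

Summing these bounds over $T$ proves the second claim.

**The variance estimate.** Let $s_\xi$ be the sample standard deviation of the $\xi_i$. By the seminorm property,

$$\|\hat\sigma-s_\xi\|_2\le\sqrt{3/2}\;2^s\big(\sqrt2\,\delta+\delta/\sqrt N+\delta'\big)\le\eta .$$

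Also, $\mathrm{Var}(s_\xi^2)\le\mathbb E\xi_1^4/N\le\sigma_0^2\eta^2/9$, so $\|s_\xi-\sigma_0\|_2\le\eta/3$. This proves the third claim.

Finally, (6) gives $\|h_{-i}(Z_i)-Ph_{-i}\|_2\le\sigma+2^s\delta/\sqrt N$. Adding the terms $d_i$ and $\mu_i$ yields $\|\hat h_i-\theta\|_2\le\sigma+\eta/\sqrt N$, which implies the last claim. ∎

### Proof of Theorem 2

**Part (a).** Rescale the loss so that $\eta=1$. If $\sigma_0\le4\omega/3$, then Theorem 1, Lemma 1 and Chebyshev's inequality show that the interval in Step 2 misses $\theta$ with probability at most

$$\frac\alpha4+\frac{\alpha(4\omega/3+1)^2}{9\omega^2}\le\frac\alpha2 . \tag{7}$$

This settles the case $R+\beta<1$, because $\sigma_0\le R+\beta$ by Proposition 1.

Otherwise, put $a=\max(\sigma_0,\omega)$ and $b=a/\omega\ge1$. Define

$$\mathcal E=\{|\hat\sigma-\sigma_0|\le\sqrt a,\ \ \sqrt N|\bar\varepsilon|\le\sqrt a\}.$$

Lemma 1 gives $\mathbb P(\mathcal E^c)\le3/a$. Since $a\ge16$, we have $\sqrt a\le a/4$. On $\mathcal E$, Step 2 can therefore be used only if $b<4/3$, in which case (7) applies.

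If Step 1 is used on $\mathcal E$, then $\sigma_0\ge3a/4$ and $3a/4\le\hat\sigma\le5a/4$. It follows that $\hat\alpha\le\alpha_*:=\alpha b/(b+4)$. Moreover, $\sqrt N$ times the half-width is at least

$$\hat z(\sigma_0-\sqrt a)+(\hat z+1)\sqrt a=\hat z\sigma_0+\sqrt a .$$

A miss then forces $\sqrt N|\bar\xi|>z_{\alpha_*/2}\sigma_0$. The Berry–Esseen theorem bounds the normal approximation error in each tail by $\mathbb E|\xi_1|^3/(\sigma_0^3\sqrt N)\le1/(3\sigma_0)$. Such a miss thus has probability at most $\alpha_*+1/a$.

Since $4/a=\alpha/(4b)$, the total probability of a miss is at most

$$\alpha\left\{\frac b{b+4}+\frac1{4b}+\frac12\,\mathbb I(b<4/3)\right\}.$$

For $b<4/3$, each of the first two terms is at most $1/4$. For $b\ge4/3$, we have $1/(4b)\le4/(b+4)$. The total is at most $\alpha$ in both cases.

**Part (b).** In Step 1, $\hat\alpha\ge\alpha/6$ and $\eta\le\hat\sigma$. By Lemma 1, this step contributes at most $C_\alpha(\sigma/\sqrt N+\eta/N)$ to the expected length. It is used only when $\eta\le R+\beta$, so its contribution satisfies both claimed bounds. Step 2 satisfies them by Theorem 1 and by construction.

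**Part (c).** Lemma 1 gives $\hat\sigma/\sigma_0\to1$ and $\sqrt N\bar\varepsilon/\sigma_0\to0$ in probability. Eventually $R+\beta\ge\sigma_0\ge\eta$. Hence Step 1 is used with probability tending to one, $\hat\alpha\to\alpha$ in probability, and $\sqrt{\eta\hat\sigma}=o_p(\hat\sigma)$. The Berry–Esseen error is at most $\eta/(3\sigma_0)\to0$, so Slutsky's theorem gives the limiting coverage. ∎

## D Lower Bounds and Their Proofs

In each construction, an observation carries a variable $W$ taking finitely many values. Every feature in $S$ equals a nonzero real code for $W$, and all other features are zero. The learner can therefore tell whether its minipatch contains all of $S$, which has probability $q_s$. If it does not, the learner returns a fixed value $\hat y_0$. Thus $f^{-T}_{[N]}=\hat y_0$ for $\emptyset\ne T\subseteq S$, and

$$h(z)=\ell(y,\hat y_0)-\ell(y,f(x)),\qquad f=f^{-\emptyset}_{[N]} .$$

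### Proof of Theorem 3(a)

Take $Y\equiv1$ and $\hat y_0=1/2$. On a minipatch with rows $I$ that contains $S$, the learner returns $1/2+g_I$, where $|g_I|\le1/2$. Let $\bar g$ be the average of $g_I$ over $I$. Then $h=\chi(q_s\bar g)$, where $\chi(u)=u$ for absolute error and $\chi(u)=u-u^2$ for squared error. In both cases, $|\chi(u)|\le3|u|/2$ on $[-1/2,1/2]$, and $\chi(u)\ge u/2$ on $[0,1/2]$.

**A two-point bound.** Let $W\sim\mathrm{Bernoulli}(\sin^2\vartheta)$ with $0\le\vartheta\le1/2$, and let $g_I(W)=W/2$. Then $\theta=\chi(q_s/2)\sin^2\vartheta$ and $\sigma\le q_s\vartheta$.

Compare $\vartheta$ with $\vartheta+\delta$, where $\delta=1/(4\sqrt N)$. One observation has Hellinger affinity $\cos\delta$, so the two samples are within total variation distance $\sqrt{1-\cos^{2N}\delta}\le1/4$. Under $\vartheta$, a valid interval contains both targets with probability at least $1-2\alpha-1/4\ge1/4$. The targets differ by $\chi(q_s/2)\sin\delta\sin(2\vartheta+\delta)$. Therefore

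$$\mathbb E|\mathbb C|\gtrsim q_s\big(\vartheta/\sqrt N+1/N\big). \tag{8}$$

Taking $\vartheta=0$ proves the claim for $\sigma=0$.

Let $k\ge0$ be the largest integer with $\tau\le\frac12\big(\frac n{3eN}\big)^k$. Then $\kappa_\tau\lesssim k+1$. If $k=0$, use (8) with $\vartheta=\tau$. From now on assume $k\ge1$. Since $\tau\ge N^{-1/2}$, we have $k\le\frac14\log N$ and $n\ge\sqrt N\ge k$.

**The distributions.** Set $G=\lceil25N/k\rceil$ and choose a prime $p\ge2k^2$. For each $j\in[G]$ and $l\in[k]$, independently draw a fair bit $b_{j,l}$ and a uniform polynomial $\Pi_{j,l}$ over $\mathbb F_p$ of degree less than $l$.

These parameters define a law $P$ for $W=(j,\xi,\zeta_1,\dots,\zeta_k)$ as follows. The cell $j\in[G]$ and the point $\xi\in\mathbb F_p$ are independent and uniform. If $b_{j,l}=1$, then $\zeta_l=\Pi_{j,l}(\xi)$. Otherwise $\zeta_l$ is independent and uniform.

**The learner.** Let $V_j$ be the set of training rows in cell $j$. Call $V\subseteq V_j$ *good* if $1\le|V|\le k$ and its points $\xi_i$ are distinct.

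For a good $V$ with $|V|=l$, consider the polynomial of degree less than $l$ through $(\xi_i,\zeta_{i,l})_{i\in V}$. Let $a_V(W)$ indicate that $(\xi,\zeta_l)$ lies on its graph. For other $V$, set $a_V=0$. Define

$$\mu_V=\sum_{V'\subseteq V}(-1)^{|V\setminus V'|}a_{V'} .$$

Then $|\mu_V|\le2^{|V|}$ and $a_V=\sum_{V'\subseteq V}\mu_{V'}$. A given set of $l\le k$ rows lies in $I$ with probability

$$\iota_l=\prod_{i=0}^{l-1}\frac{n-i}{N-i}\ge\Big(\frac n{eN}\Big)^k .$$

At a test point in cell $j$, set

$$g_I=\tau\,\mathbb I(|V_j\cap I|\le k)\sum_{V\subseteq V_j\cap I}\frac{\mu_V}{\iota_{|V|}} .$$

This uses only the rows in $I$, and $|g_I|\le\tau3^k(eN/n)^k\le1/2$. Averaging over $I$ gives

$$\bar g=\tau a_{V_j}\ \text{ if }|V_j|\le k,\qquad|\bar g|\le\tau3^{|V_j|}\ \text{ always}. \tag{9}$$

**The variance.** For every choice of parameters, $|V_j|$ is binomial with mean in $[k/26,k/25]$. Thus $\mathbb E\,18^{|V_j|}\le e^{17k/25}\le2^k$, which implies

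$$\mathbb E\big[9^{|V_j|}\mathbb I(|V_j|>k)\big]\le1,\qquad\mathbb P(|V_j|>k)\le\frac1{162}.$$

By (9), $\sigma^2\le\mathbb E\,Ph^2\le\frac92q_s^2\tau^2$. Hence $\sigma\le3q_s\tau$.

**The number of good cells.** Let $G_*$ count the cells for which $V_j$ is good. Given $1\le|V_j|\le k$, its points are distinct with probability at least $3/4$. Each cell is therefore good with probability at least $\frac34(1-e^{-1/26}-1/162)>0.02$.

Changing one observation changes $G_*$ by at most $2$, so the Efron–Stein inequality gives $\mathrm{Var}(G_*)\le N$. By Chebyshev's inequality,

$$\mathbb P(G_*<G/100)\le16k^2/N .$$

**Uncertainty in the target.** Condition on the data and on the procedure's own randomness. Condition also on all parameters except the pairs $(b_{j,l},\Pi_{j,l})$ with $V_j$ good and $l=|V_j|$.

For each excluded pair, the $l$ observed values $\zeta_{i,l}$ are uniform on $\mathbb F_p^l$ under either value of the bit. This holds because a uniform polynomial of degree less than $l$ takes independent uniform values at $l$ distinct points. The $G_*$ excluded bits therefore remain independent and fair.

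By (9), a good cell contributes $\chi(q_s\tau)/G$ to $\theta$ if its bit is $1$, and $\chi(q_s\tau)/(pG)$ otherwise. The contributions of the other cells are fixed by the conditioning. Hence, conditionally,

$$\theta=\text{constant}+\Delta\cdot\mathrm{Binomial}(G_*,1/2),\qquad\Delta\ge\frac{q_s\tau}{4G}.$$

An interval $\mathbb C$ contains at most $1+|\mathbb C|/\Delta$ atoms of this law, and each atom has mass at most $G_*^{-1/2}$. Averaging over the data and the parameters, every interval procedure satisfies

$$\mathbb P(\theta\in\mathbb C)\le\frac{16k^2}N+\frac{10}{\sqrt G}+\frac{40\sqrt G}{q_s\tau}\,\mathbb E|\mathbb C| . \tag{10}$$

For $N\ge N_0$, the first two terms total at most $1/4$. For a valid interval, the left side is at least $3/4$. Since $G\le26N/k$,

$$\mathbb E|\mathbb C|\ge\frac{q_s\tau}{80}\sqrt{\frac k{26N}} .$$

This bounds the average over the parameters, so it holds for at least one $P$ in the family. Since $\kappa_\tau\lesssim k$, the proof is complete. ∎

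### Proof of Theorem 3(b)

Choose a prime $p\ge4N^2$. Let $W=(\xi,\zeta)\in\mathbb F_p^2$, and let $Y$ also encode $W$. Predictions are vectors indexed by $\mathbb F_p^2$, and $\hat y_0=0$. On a minipatch containing $S$, the learner returns $n^{-1/2}$ times the indicator vector of $\{W_i:i\in I\}$. These vectors are nonnegative with norm at most $1$, so we can take $D=\sqrt2$.

Put $a=q_s\sqrt n/N$, and let $\mathcal D$ be the event that $\xi_1,\dots,\xi_N$ are distinct. On $\mathcal D$, we have $f=a\mathbf 1_{\{W_1,\dots,W_N\}}$.

Consider the $N$-point sets $E\subset\mathbb F_p^2$ with distinct first coordinates. Let $\mathcal U_y$ consist of the vectors $a\mathbf 1_E$ for which the interpolating polynomial of $E$, of degree less than $N$, passes through $y$. Define the $1$-Lipschitz loss

$$\ell(y,u)=\min\{a,\mathrm{dist}(u,\mathcal U_y)\}.$$

Distinct vectors $a\mathbf 1_E$ are at distance at least $a$ from each other and from $0$. Therefore $0\le h\le a$ always. On $\mathcal D$, $h$ equals $a$ times the indicator that $y$ lies on the training interpolant.

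Let $P_0$ be uniform on $\mathbb F_p^2$, so that $\mathbb P(\mathcal D^c)\le N^2/p$. Under $P_0$, we have $\theta=a/p$ on $\mathcal D$. Also, $\sigma^2\le a^2(1+N^2)/p$, which is arbitrarily small for large $p$.

For a polynomial $\Pi$ of degree less than $N$, let $P_\Pi$ be uniform on its graph. Under $P_\Pi$, we have $\theta=a$ on $\mathcal D$. When $\Pi$ is uniform, the law of the sample restricted to $\mathcal D$ is the same as under $P_0$.

Under $P_0$, a valid interval thus contains both $a/p$ and $a$ with probability at least $\mathbb P(\mathcal D)-2\alpha\ge1/4$. Its expected length is at least $a/8$. ∎

### Proof of Corollary 2

Use the construction for Theorem 3(a) with $\tau=N^{-1/4}$, so that $k\asymp\log N$. Here $q_s$ is constant and $\eta=O(1)$. By Lemma 1, the iLOCO-MP interval has expected length $O(\tau/\sqrt N)$ at every $P$ in the family. By (10), its average coverage is $O(k^{-1/2})$. At least one $P$ has coverage no larger than this average. ∎
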